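\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\EE}{\mathcal{E}}
\newcommand{\Ec}{\mathcal{E}_{\mathrm{class}}}
\newcommand{\Eh}{\mathcal{E}_{\mathrm{hinge}}}
\newcommand{\NN}{\mathcal{N}}
\newcommand{\e}{\varepsilon}
\newcommand{\g}{\gamma}
\newcommand{\lb}{\lambda}
\newcommand{\vr}{\varrho}
\newcommand{\eins}{\mathbf{1}}
\DeclareMathOperator{\sign}{sign}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\diam}{diam}
\allowdisplaybreaks

\title{Optimal Cell Sizes for Spatially Decomposed SVMs}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Local support vector machines (SVMs) save time by training on small spatial cells. Their known learning rates, however, are never faster than the reciprocal of the average number of samples per cell, so fast rates have required large cells. We show that this barrier disappears when all cells contain about equally many samples. We prove an oracle inequality for the hinge loss in which a well-populated cell of small diameter is almost free of charge. For cells of about $k$ samples, obtained by sorting the data, it bounds the excess risk by the minimax rate plus $k^{-(q+1)/2}$, where $q$ is Tsybakov's noise exponent. The bound needs no density or mass assumption. It holds up to a logarithmic factor for Gaussian kernels and up to a constant for Mat\'ern kernels. If earlier results need $K$ samples per cell to reach the minimax rate, then $K^{2/(q+2)}$ now suffice, and $O(\log n)$ suffice under bounded noise. A matching lower bound shows that no rule using only $k$ labels per prediction can do better. The rates are also attained adaptively.
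\end{abstract}

\section{Introduction}

Training a kernel machine on $n$ samples involves an $n\times n$ matrix, which is impractical once $n$ is in the millions. Remedies include low-rank approximations \citep{WS01}, random features \citep{RR08}, and averaging over random chunks of the data \citep{ZDW15}. This paper concerns a further remedy, going back to \citet{BV92}: the input space is divided into cells, and a separate SVM is trained on each. The cost of training and of prediction is then governed by the number of samples per cell. We ask how small this number can be without a loss in the learning rate.

For least squares regression, spatial decompositions were analysed by \citet{MS16} and \citet{Mu19}. The reference result for classification is due to \citet{TBMS17}. For distributions on $[-1,1]^d$ with margin-noise exponent $\beta$ and noise exponent $q$, they show that local Gaussian SVMs learn with rate
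\begin{equation}\label{eq:old}
 n^{-\frac{\beta(q+1)}{\beta(q+2)+d(q+1)}+\xi}
 \qquad\text{provided that}\qquad
 \frac nm\gtrsim n^{\frac{\beta(q+2)}{\beta(q+2)+d(q+1)}} .
\end{equation}
Here $\xi>0$ is arbitrary and the partition consists of $m$ fixed cells of radius $O(m^{-1/d})$. \citet{HS22} treat Voronoi cells found by farthest first traversal. They replace $d$ by an Assouad dimension and $n^\xi$ by $\log^{d+1}n$, assuming a lower bound on the mass of balls. \citet{BS22} obtain better exponents when the decision boundary is rectifiable and the distance to it controls the noise from below. In none of these works is the rate faster than $m/n$, and Hamm and Steinwart describe the corresponding limit in regression as a fundamental trade-off. Moreover, a bound on the radii does not bound the number of samples in a cell, which is the quantity that Thomann et al.\ control in their experiments.

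We determine the trade-off for classification. We sort the sample along a space-filling order and cut it into blocks of about $k$ points. For every marginal distribution, the local SVM on these blocks attains the exponent in \eqref{eq:old} as soon as
\begin{equation}\label{eq:new}
 k\ge n^{\frac{2\beta}{\beta(q+2)+d(q+1)}}\quad(q<\infty),
 \qquad\qquad k\ge C\log n\quad(q=\infty).
\end{equation}
The exponent of the required cell size is thus divided by $(q+2)/2$, and we prove that \eqref{eq:new} is best possible. In addition, $d$ may be replaced by the box-counting dimension of the data. The factor $n^\xi$ is reduced to less than $\log^{d/2}n$ for Gaussian kernels and is absent for Mat\'ern kernels. For fixed cells of comparable mass, the same oracle inequality gives a polynomially faster rate than \eqref{eq:old}.

The term $k^{-(q+1)/2}$ behind \eqref{eq:new} is familiar as the error of a vote among $k$ labels, see \citet{KK07}, \citet{CD14} and \citet{GKM16}. We show that an SVM on a small cell is as reliable as such a vote, while on a large cell it can still resolve the decision boundary. Both properties matter: voting on the same blocks is polynomially suboptimal for every $k$ when $q<\infty$. The idea of treating cells away from the decision boundary separately, with flat kernels, is from \citet{BS22}, whose bound still grows with the number of these cells. Exponentially small classification errors for global SVMs were obtained by \citet{CV23} under different assumptions.

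Section~\ref{sec:local} defines the method and Section~\ref{sec:theory} contains the results. Section~\ref{sec:toy} evaluates them in examples. The proofs are in Appendices~\ref{sec:proofs} and~\ref{sec:aux}.

\section{Local SVMs on sorted blocks}\label{sec:local}

Let $X\subset[-1,1]^d$ be a Borel set and $Y:=\{-1,1\}$. Let $D=((x_1,y_1),\dots,(x_n,y_n))$, $n\ge3$, be an i.i.d.\ sample from a distribution $P$ on $X\times Y$. We use kernels $K_\g(x,x'):=\varphi((x-x')/\g)$ of two types, each with its own factor $\ell_n\ge1$:
\begin{itemize}
\item the \emph{Gaussian kernel}, $\varphi(z)=e^{-\|z\|^2}$, with $\ell_n:=(\log n)^{d/2}$;
\item a \emph{Mat\'ern kernel}, for which $\varphi(0)=1$ and the Fourier transform of $\varphi$ is proportional to $(1+\|\cdot\|^2)^{-\alpha}$ for some $\alpha\ge d+1$, with $\ell_n:=1$.
\end{itemize}
Let $H_\g$ be the reproducing kernel Hilbert space (RKHS) of $K_\g$ on $\R^d$, and let $L(y,t):=(1-yt)_+$ be the hinge loss. Given cells $A_1,\dots,A_m$ that partition $X$, local data sets $D_j$, widths $\g_j>0$ and $\lb>0$, the local SVM is
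\begin{equation}\label{eq:svm}
 f_D:=\sum_{j=1}^m\eins_{A_j}f_j,\qquad
 f_j:=\operatorname*{arg\,min}_{f\in H_{\g_j}}\ \lb\|f\|_{H_{\g_j}}^2+\frac1n\sum_{(x,y)\in D_j}L(y,f(x)).
\end{equation}
By the representer theorem, using the RKHS over $A_j$ gives the same $f_D$. For a fixed partition, $D_j$ consists of all samples in $A_j$.

Our main partition depends on the inputs. Halving $[-1,1]^d$ in every coordinate $i$ times, with midpoints assigned to the upper halves, gives the dyadic cubes of level $i$. Number the $2^d$ children of each cube in a fixed way. Compare two distinct points by the numbers of their cubes at the first level that separates them. In this order \citep{Mo66} every dyadic cube is an interval. To break ties, each training and test point receives an independent mark, uniform on $[0,1]$, and equal points are compared by their marks.

For $k\in\{1,\dots,n\}$ put $m:=\lfloor(n+1)/(k+1)\rfloor$. The samples of rank $j(k+1)$, $1\le j<m$, are called \emph{separators}. They cut the order into $m$ intervals, the \emph{sorted blocks of size $k$}. We let $D_j$ consist of the samples in the $j$-th block other than separators, so that
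\[
 k\le|D_j|\le2k .
\]
These are statistically equivalent blocks in the sense of \citet[Chapter~21]{DGL96}. Formally a block is a subset of $X\times[0,1]$. Geometric notions refer to its projection onto $X$, and risks include an average over the test mark. The marks play no role if $P_X$ has no atoms, and the construction does not require knowledge of $X$.

Sorting takes $O(n\log n)$ comparisons and the kernel matrices take $O(nkd)$ operations. In the cost model of \citet[Section~2]{TBMS17} the solver takes time $O(nk^a)$ with $a\in[1,2]$. A prediction needs a binary search and at most $2k$ kernel evaluations. These bounds hold for every distribution. The choice $k=n$ gives the global SVM.

\section{Oracle inequality and learning rates for small cells}\label{sec:theory}

Fix a version $\eta(x)=P(y=1\,|\,x)$ of the posterior probability and write
\[
 h:=|2\eta-1|,\qquad f^*:=\sign(2\eta-1),\qquad X_{\pm1}:=\{x\in X:\pm(2\eta(x)-1)>0\},
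\]
where $\sign0:=1$. The distance to the decision boundary is $\Delta(x):=\dist(x,X_{\mp1})$ for $x\in X_{\pm1}$ and $\Delta(x):=0$ otherwise, with $\dist(x,\emptyset):=\infty$. Following \citet[Chapter~8]{SC08}, $P$ has \emph{margin-noise exponent} (MNE) $\beta\in(0,\infty)$ and \emph{noise exponent} (NE) $q\in[0,\infty]$ if, respectively,
\[
 \int_{\{\Delta<t\}}h\,dP_X\le(c_{\rm MNE}t)^\beta
 \qquad\text{and}\qquad
 P_X(h<t)\le(c_{\rm NE}t)^q
\]
for all $t>0$, where $c_{\rm MNE},c_{\rm NE}\ge1$. For $q=\infty$ the second condition means $h\ge1/c_{\rm NE}$ almost surely. We say that $X$ has \emph{dimension at most} $\vr\in(0,d]$ if it meets at most $c_X2^{i\vr}$ dyadic cubes of level $i$ for all $i\ge0$. This is the box-counting assumption of \citet{HS21}, and it always holds with $\vr=d$.

Let $[t]:=\max\{-1,\min\{t,1\}\}$ denote clipping. The excess classification risk of $f$ and the excess hinge risk of $[f]$ are
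\[
 \Ec(f)=\int_{\{\sign f\ne f^*\}}h\,dP_X,\qquad \Eh(f)=\int h\,(1-f^*[f])\,dP_X .
\]
We treat both through $\EE_\theta(f):=\int h\,(1-\theta-f^*[f])_+\,dP_X$, using the evident inequalities
\begin{equation}\label{eq:risks}
 \Ec\le2\EE_{1/2},\qquad \Ec\le\Eh\le\EE_\theta+\theta .
\end{equation}

For a cell $A_j$ we write $p_j$ for its probability, $r_j$ for its diameter and $n_j:=|D_j|$. If $p_j>0$, then $Q_j$ is the conditional distribution of $(x,y)$ given the cell. Further, $\NN(A,t)$ is the least number of sets of diameter at most $t$ that cover $A$. The oracle inequality needs one assumption on the partition.
\begin{itemize}
\item[\textbf{(A)}] Conditionally on the cells and the counts $n_j$, the data sets $D_j$ are independent, and $D_j$ is an i.i.d.\ sample from $Q_j$. The widths $\g_j$ are determined by the cells and the counts.
\end{itemize}
This holds for fixed partitions and, by Lemma~\ref{lem:blocks}, for sorted blocks. Throughout, $c$ and $C$ are positive constants that depend only on $d$, the kernel, and the exponents and constants in the assumptions.

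\begin{theorem}\label{thm:oracle}
Let $P$ have MNE $\beta$ and let (A) hold. Let $\e\in(0,1]$, $\lb:=1/(\e n)$, $k\in[\e^{-2},\infty)$ and $\theta\in(0,1/2]$. Let $\g>0$ satisfy $\min\{\g_j,r_j\}\le\g$ for all $j$. Define $J:=\{j:0<np_j\le4n_j\}$,
\[
 \Phi(\e,k):=\e P_X(h<16\e)+\e\int e^{-\e kh/8}\,dP_X,
\]
and, with the exponential read as $0$ if $r_j=0$,
\[
 \pi_j:=\begin{cases}
 \ell_n\exp\Bigl(-\dfrac{\theta\g_j}{r_j\sqrt{\ell_n}}\Bigr)&\text{if } r_j\le\g_j\text{ and }n_j\ge k,\\[2ex]
 \ell_n\,\NN(A_j,\g_j)&\text{otherwise.}
 \end{cases}
\]
Then for all $\tau>0$, with probability at least $1-e^{-\tau}$, the local SVM \eqref{eq:svm} satisfies
\[
 \EE_\theta(f_D)\le C\Bigl(\g^\beta+\Phi(\e,k)+\lb\sum_{j\in J}\pi_j+\lb\tau\Bigr)+2\sum_{j\notin J}p_j .
\]
\end{theorem}

The last sum is the mass of the cells that received far fewer samples than expected, and Lemma~\ref{lem:deficit} shows that it is negligible. The new feature is the first case in the definition of $\pi_j$. A bound based on entropy numbers charges at least one degree of freedom to each cell. Here a cell with $k$ samples receives a charge that is exponentially small in $\g_j/r_j$, so the sum of the charges can be far smaller than $m$.

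The reason is as follows. A small cell that meets both classes lies near the decision boundary and is covered by the MNE. On a small cell where, say, $\eta\ge1/2$, the optimality condition of the SVM forces $f_j\ge1$ at some point unless a kernel-weighted vote fails. A logarithm-free tail bound for $\|f_j\|$ then shows that $f_j$ is very unlikely to drop below $1-\theta$ elsewhere in the cell. We combine the cells through their moment generating functions.

Theorem~\ref{thm:oracle} contains the rate \eqref{eq:old}. To see this, and for later use, set
\[
 \kappa:=\frac{q+1}{\beta(q+2)+\vr(q+1)},\qquad \omega_q(k):=k^{-(q+1)/2}
\]
for $q<\infty$, and $\kappa:=1/(\beta+\vr)$, $\omega_\infty(k):=e^{-k}$ for $q=\infty$. Let $\vr=d$, $r_j\le Cm^{-1/d}$ and $\g_j=\g=n^{-\kappa}$. The crude bound $\pi_j\le\ell_n\NN(A_j,\g)$ gives $\sum_j\pi_j\le C\ell_n(m+\g^{-d})$. Taking $\theta=1/n$, $\e=c\g^{\beta/(q+1)}$ and $k$ large yields the hinge rate $\ell_nn^{-\beta\kappa}$ for $m\le Cn^{d\kappa}$.

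Our main result uses the full strength of the oracle inequality. Given $\g\in(0,1]$, we consider two ways of assigning widths to sorted blocks.
\begin{itemize}
\item[(a)] All blocks have width $\g_j=\g$. In this case put $b_n:=\ell_n^{1+\vr/2}$ and $\EE:=\Ec$.
\item[(b)] A block bounded by two separators that lie in a common dyadic cube of diameter at most $\g$ has width $\g_j=n^2$. All other blocks have width $\g$. In this case put $b_n:=\ell_n$ and $\EE:=\Eh$.
\end{itemize}

\begin{theorem}\label{thm:rate}
Let $P$ have MNE $\beta$ and NE $q$, and let $X$ have dimension at most $\vr$. Use sorted blocks of any size $k\in\{1,\dots,n\}$ with the widths (a) or (b). Define $\g_n:=\min\{1,(b_n/n)^\kappa\}$,
\[
 \e_n:=\begin{cases}\max\{\g_n^{\beta/(q+1)},\,k^{-1/2}\}&\text{if }q<\infty,\\ 1/(32c_{\rm NE})&\text{if }q=\infty,\end{cases}
 \qquad\quad \lb_n:=\frac1{\e_nn}.
\]
Let $\g\in[\g_n,2\g_n]$ and $\e\in[\e_n,2\e_n]$ be at most $1$, and let $\lb=1/(\e n)$. Then for all $\tau\ge1$, with probability at least $1-2e^{-\tau}$,
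\begin{equation}\label{eq:rate}
 \EE(f_D)\le C\Bigl(\Bigl(\frac{b_n}n\Bigr)^{\beta\kappa}+\omega_q(ck)+\tau\lb_n\Bigr).
\end{equation}
Moreover, $\lb_n\le C(b_n/n)^{(\beta+\vr)\kappa}$, so the last term is of lower order for fixed $\tau$.
\end{theorem}

The second term in \eqref{eq:rate} is dominated by the first once $k\ge n^{2\beta\kappa/(q+1)}$, or $k\ge C\log n$ if $q=\infty$. For $\vr=d$ this is \eqref{eq:new}. Two special cases are worth noting. Under bounded noise, the rate of the global SVM is reached in time linear in $n$ up to logarithmic factors. For $0<q<\infty$, cells of size $n^{2/(q+2)}$ suffice for all $\beta$ and $\vr$, whereas the exponent of the cell size in \eqref{eq:old} tends to $1$ as $\beta\to\infty$. For $q=0$ the two cell sizes agree.

Variant (a) shows that the gain needs no special treatment of small cells. Variant (b) controls the hinge risk, as \citet{TBMS17} do, and has the smaller logarithmic factor $(\log n)^{d\beta\kappa/2}$ for Gaussian kernels. For Mat\'ern kernels $b_n=1$ in both variants.

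The oracle inequality also improves the rate for fixed partitions if their cells have comparable mass. Thomann et al.\ make a balance assumption of this kind when they count operations, but not in their statistical analysis.

\begin{theorem}\label{thm:fixed}
Let $P$ have MNE $\beta$ and NE $q<\infty$. Consider a fixed partition into $m\le n$ cells with $r_j\le c_1m^{-1/d}$, and assume $p_j\ge c_0/m$ whenever $p_j>0$. Let $\lb=\sqrt{c_0/(4mn)}$ and $\g_j=n^2$. Then for all $\tau\ge1$, with probability at least $1-2e^{-\tau}$,
\[
 \Eh(f_D)\le C\Bigl(m^{-\beta/d}+\Bigl(\frac mn\Bigr)^{\frac{q+1}2}+\frac\tau{\sqrt{mn}}\Bigr).
\]
If $\beta q\le d(q+1)$, the choice $m\asymp n^{\frac{d(q+1)}{2\beta+d(q+1)}}$ gives the rate $n^{-\frac{\beta(q+1)}{2\beta+d(q+1)}}$.
\end{theorem}

For $q>0$ this is polynomially faster than \eqref{eq:old}. In this regime the SVM behaves like a histogram rule. Accordingly, for $\beta=s(q+1)$ the exponent is the one known for $s$-H\"older posteriors under the strong density assumption \citep{AT07,KK07}.

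We turn to optimality. Let $\mathcal P$ be the class of all distributions that satisfy the assumptions of Theorem~\ref{thm:rate} for some $X$, with fixed $\beta,q,\vr$ and fixed constants $c_{\rm MNE}\ge1$, $c_{\rm NE}>1$, $c_X\ge5^d$. A possibly randomized learning rule is called \emph{$k$-local} if its prediction at $x$ uses at most $k$ labels, whose indices are determined by $x$, the inputs $x_1,\dots,x_n$ and the randomization. It may use all inputs in any way.

\begin{theorem}\label{thm:lower}
For a learning rule $D\mapsto f_D$ let $R:=\sup_{P\in\mathcal P}\E\,\Ec(f_D)$.
\begin{enumerate}
\item[(i)] Every rule has $R\ge cn^{-\beta\kappa}$.
\item[(ii)] Every $k$-local rule has $R\ge c\,\omega_q(Ck)$.
\item[(iii)] Let $\vr=d$ and fix a partition of $[-1,1]^d$ into $m\le n$ non-empty cells. Every rule that predicts on each cell from the labels in that cell has $R\ge c(m/n)^{(q+1)/(q+2)}$, with exponent $1$ if $q=\infty$.
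\item[(iv)] Every rule that is constant on each sorted block of size $k$ has $R\ge c(k/n)^{\beta/(\beta+\vr)}$.
\end{enumerate}
\end{theorem}

Part (i) is an Assouad-type bound in the manner of \citet{AT07}; see \citet{HS21} for optimality in part of the parameter range. The local SVM on sorted blocks of size $k$ is $2k$-local. Integrating the tail bound of Theorem~\ref{thm:rate} for a Mat\'ern kernel and using (i) and (ii), we therefore obtain
\[
 \inf_{k\text{-local rules}}\ \sup_{P\in\mathcal P}\ \E\,\Ec(f_D)\ \asymp\ n^{-\frac{\beta(q+1)}{\beta(q+2)+\vr(q+1)}}+k^{-\frac{q+1}2}
\]
for all $q<\infty$ and $1\le k\le n$. For $q=\infty$, the least $k$ that permits the minimax rate is of order $\log n$.

Parts (iii) and (iv) explain the two ingredients of the method. By (iii), the restriction on $m$ in \eqref{eq:old} cannot be relaxed over $\mathcal P$ for any partition chosen in advance. By (ii) and (iv), for $q<\infty$ a majority vote on sorted blocks has worst-case risk at least of order
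\[
 n^{-\frac{\beta(q+1)}{\beta(q+3)+\vr(q+1)}}
\]
for every $k$, so the SVM cannot be replaced by a vote.

Finally, the exponents need not be known. Let $G_n:=\{2^{-i}:i\in\mathbb N_0,\ i\le\log^2n\}$. Train the local SVM with $\lb=1/(\e n)$ for every $(\e,\g)\in G_n^2$, and select the pair with the fewest classification errors on $n$ further independent samples.

\begin{theorem}\label{thm:adaptive}
Let $P$, $X$, the blocks and the widths be as in Theorem~\ref{thm:rate}. For all $\tau\ge1$, with probability at least $1-4e^{-\tau}$, the excess classification risk of the selected function is bounded by the right-hand side of \eqref{eq:rate}, with a larger $C$.
\end{theorem}

Thus for $k=n^\sigma$ the optimal exponent is attained adaptively whenever $\beta\kappa\le\sigma(q+1)/2$. The corresponding range in \eqref{eq:old} is $\beta\kappa\le\sigma(q+1)/(q+2)$. Note that we select one pair for all cells. The theorem does not cover a separate validation on each cell.

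\section{Toy Example}\label{sec:toy}

\citet[Section~4]{TBMS17} consider a mixture of two Gaussian classes on a cube, for which they find $q=1$ and $\beta=2$. Their rate is $n^{-2/(3+d)+\xi}$, with at least of the order of $n^{3/(3+d)}$ samples per cell on average. Theorem~\ref{thm:rate} reaches the same exponent with $n^{2/(3+d)}$ samples per cell. Since the marginal density is bounded below, Theorem~\ref{thm:fixed} also applies to a partition into cubes, after rescaling. It gives the faster rate $n^{-2/(2+d)}$, which \citet{BS22} reach up to a factor $n^\xi$ under their additional hypotheses.

The saving in cell size grows with $q$, as Table~\ref{tab} shows.

\begin{table}[h]
\centering
\caption{Samples per cell that guarantee the minimax exponent, for $d=\vr=4$.}\label{tab}
\medskip
\begin{tabular}{rrccc}
\toprule
$\beta$&$q$&minimax rate&cell size in \eqref{eq:old}&cell size in \eqref{eq:new}\\
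\midrule
$2$&$1$&$n^{-2/7}$&$n^{3/7}$&$n^{2/7}$\\
$10$&$4$&$n^{-5/8}$&$n^{3/4}$&$n^{1/4}$\\
$12$&$\infty$&$n^{-3/4}$&$n^{3/4}$&$\log n$\\
\bottomrule
\end{tabular}
\end{table}

\section{Conclusion}

Under margin-noise and noise conditions, the statistical price of training on cells of $k$ samples is of order $k^{-(q+1)/2}$, and it is exponentially small under bounded noise. Local SVMs attain this price when the cells are spatially coherent and their sample sizes are bounded from below as well as from above. For Mat\'ern kernels and $q<\infty$ our upper and lower bounds match up to constants. For Gaussian kernels a logarithmic factor remains, and we have not determined whether it is necessary.

\appendix

\section{Proofs}\label{sec:proofs}

Both types of kernel are mixtures of Gaussians, and their spectral measures have finite second moments. Hence, for some $c_\varphi>0$,
\begin{equation}\label{eq:kernel}
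 0\le\varphi\le1,\qquad 1-\varphi(z)\le c_\varphi\|z\|^2 .
\end{equation}
A subset of $X$ is \emph{mixed} if it meets both $X_1$ and $X_{-1}$, and \emph{pure} otherwise. We write $\EE_\theta^Q$ for $\EE_\theta$ with $P$ replaced by $Q$.

For a random variable $U\ge0$ and a number $B\ge0$, the notation $U\preceq B$ means $\log\E e^{cU}\le CB$. By the Cauchy--Schwarz inequality, $U\preceq B$ and $U'\preceq B'$ imply $U+U'\preceq B+B'$. If $\Pr(\xi>t)\le e^{-t}$ for all $t\ge0$, integration of the tail gives
\begin{equation}\label{eq:tail}
 \E e^{(\xi-a)_+/2}\le1+e^{-a},\qquad a\ge0 .
\end{equation}
In particular, if $B\ge1$ and $\Pr(U>C(B+t))\le e^{-t}$ for all $t\ge0$, then $U\preceq B$.

\begin{proof}[Proof of Theorem~\ref{thm:oracle}]
We condition on the cells and the counts. Define
\[
 \Psi:=h\,e^{-\Delta^2/(4\g^2)}+\e\eins_{\{h<16\e\}}+\e e^{-\e kh/8}.
\]
The main step is to prove, for every $j\in J$,
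\begin{equation}\label{eq:claim}
 U_j:=\e n_j\,\EE_\theta^{Q_j}(f_j)\ \preceq\ \pi_j+\e n_j\int\Psi\,dQ_j .
\end{equation}
Fix $j\in J$ and relabel $D_j$ as $(x_i,y_i)_{i\le n_j}$. Since $\lb=1/(\e n)$, the function $f_j$ minimizes
\begin{equation}\label{eq:obj}
 \|f\|^2+\e\sum_{i\le n_j}L(y_i,f(x_i))
\end{equation}
over $H_{\g_j}$. Put $Z:=\|f_j\|^2+\e n_j\EE_0^{Q_j}(f_j)$ and $w:=\e^2n_jQ_j(h<\e)$. Then $U_j\le Z$ and $w\le\e n_j\int\Psi\,dQ_j$.

\emph{Case 1: $r_j>\g_j$.} Here $\g_j\le\g$ and $\pi_j=\ell_n\NN(A_j,\g_j)\ge1$. Apply Lemma~\ref{lem:cell} with the function $f_0$ of Lemma~\ref{lem:approx}. As $\e n_j/n\le1$, we obtain $Z\le C(\pi_j+\e n_j\int\Psi\,dQ_j+t)$ with probability at least $1-e^{-t}$. This proves \eqref{eq:claim}.

\emph{Case 2: $r_j\le\g_j$ and $A_j$ is mixed.} Here $\Delta\le r_j\le\g$ on $A_j$. Hence, deterministically,
\[
 U_j\le2\e n_j\int h\,dQ_j\le2e^{1/4}\e n_j\int\Psi\,dQ_j .
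\]

\emph{Case 3: $r_j\le\g_j$ and $A_j$ is pure.} By symmetry assume $\eta\ge1/2$ on $A_j$. Since $\NN(A_j,\g_j)=1$, Lemmas~\ref{lem:cell} and~\ref{lem:approx} give a constant $C_0\ge1$ such that
\begin{equation}\label{eq:xi}
 \xi:=Z/C_0-\ell_n-w\qquad\text{satisfies}\qquad\Pr(\xi>t)\le e^{-t},\quad t\ge0 .
\end{equation}
Let $\rho:=\theta\g_j/r_j\in(0,\infty]$ and $T:=\rho^2/(2c_\varphi)$. If $n_j<k$ or $T<4C_0\ell_n$, then $\pi_j\ge c\ell_n$, and \eqref{eq:xi} implies \eqref{eq:claim}. So assume $n_j\ge k$ and $T\ge4C_0\ell_n$. By \eqref{eq:kernel} and the reproducing property, all $x,x'\in A_j$ satisfy
\begin{equation}\label{eq:osc}
 1-K_{\g_j}(x,x')\le\frac{\theta^2}{2T}\le\frac12,\qquad
 |f_j(x)-f_j(x')|\le\|f_j\|\sqrt{2-2K_{\g_j}(x,x')}\le\theta\sqrt{Z/T}.
\end{equation}

Fix $x_0\in A_j$, put $v:=K_{\g_j}(\cdot,x_0)\ge0$, and let $F$ be the event $\sum_iy_iv(x_i)<2/\e$. We claim that outside $F$ the function $f_j$ is at least $1$ somewhere on $A_j$. Suppose instead that $f_j<1$ on $A_j$. The right derivative at $t=0$ of $L(y_i,f_j(x_i)+tv(x_i))$ then equals $-v(x_i)$ if $y_i=1$, and it is at most $v(x_i)$ if $y_i=-1$. So the derivative of \eqref{eq:obj} at $f_j$ in direction $v$ is at most
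\[
 2f_j(x_0)-\e\sum_iy_iv(x_i)<2-2=0,
\]
which contradicts minimality. By the claim and \eqref{eq:osc}, outside $F\cup\{Z>T\}$ we have $f_j\ge1-\theta$ on $A_j$ and hence $U_j=0$. With $h_j:=\int h\,dQ_j$ it follows that
\begin{equation}\label{eq:split}
 U_j\le Z\eins_{\{Z>T\}}+V,\qquad V:=2\e n_jh_j\eins_F .
\end{equation}

The first term vanishes if $T=\infty$. Otherwise put $a:=T/(4C_0)\ge\ell_n$. Then
\[
 Z\eins_{\{Z>T\}}\le(2Z-T)_+\le2C_0w+2C_0(\xi-a)_+ .
\]
Since $e^{-a}=e^{-c\rho^2}\le Ce^{-\rho}\le C\pi_j$, inequality \eqref{eq:tail} gives $Z\eins_{\{Z>T\}}\preceq w+\pi_j$.

It remains to bound $V$. If $h_j<8\e$, Markov's inequality gives $Q_j(h<16\e)\ge1/2$, and so
\[
 V\le16\e^2n_j\le32\e^2n_jQ_j(h<16\e)\le32\e n_j\int\Psi\,dQ_j .
\]
Now let $h_j\ge8\e$. The variables $y_iv(x_i)$ lie in $[-1,1]$ and have mean $\int hv\,dQ_j\ge h_j/2$. From $n_j\ge k\ge\e^{-2}$ we get $2/\e\le2\e n_j\le n_jh_j/4$. Hoeffding's inequality thus yields $\Pr(F)\le e^{-n_jh_j^2/32}\le e^{-\e n_jh_j/4}$. Using Jensen's inequality and $\e^2n_j\ge1$, we conclude that
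\[
 \log\E e^{V/16}\le e^{\e n_jh_j/8}\Pr(F)\le e^{-\e kh_j/8}\le\int e^{-\e kh/8}\,dQ_j\le\e n_j\int\Psi\,dQ_j .
\]
Together with \eqref{eq:split}, this completes the proof of \eqref{eq:claim}.

\emph{Summation over the cells.} For $j\in J$ we have $a_j:=np_j/(4n_j)\le1$. By Jensen's inequality and \eqref{eq:claim},
\[
 \log\E e^{ca_jU_j}\le a_j\log\E e^{cU_j}\le C\Bigl(\pi_j+\e np_j\int\Psi\,dQ_j\Bigr).
\]
The variables $a_jU_j=p_j\EE_\theta^{Q_j}(f_j)/(4\lb)$ are independent by (A), and $\sum_jp_jQ_j=P$. Markov's inequality therefore shows that, with probability at least $1-e^{-\tau}$,
\[
 \sum_{j\in J}p_j\EE_\theta^{Q_j}(f_j)\le C\Bigl(\lb\sum_{j\in J}\pi_j+\int\Psi\,dP_X+\lb\tau\Bigr).
\]
A cell with $j\notin J$ contributes at most $2p_j$ to $\EE_\theta(f_D)$. Finally, the MNE gives
\[
 \int h\,e^{-\Delta^2/(4\g^2)}\,dP_X=\int_0^\infty e^{-t}\int_{\{\Delta<2\g\sqrt t\}}h\,dP_X\,dt\le C\g^\beta,
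\]
so that $\int\Psi\,dP_X\le C\g^\beta+\Phi(\e,k)$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:rate}]
Excess risks are at most $2$, so we may assume $b_n\le n$; this excludes only finitely many $n$. Since $1/\kappa=\beta+\vr+\beta/(q+1)$ and $\e_n\ge c\g_n^{\beta/(q+1)}$, we have
\begin{equation}\label{eq:lambda}
 \lb\le\lb_n=\frac{\g_n^{1/\kappa}}{b_n\e_n}\le\frac{C\g_n^{\beta+\vr}}{b_n}.
\end{equation}
If $q=\infty$ and $k<\e^{-2}$, then $\omega_q(ck)$ is bounded below and \eqref{eq:rate} is trivial. In all other cases $k\ge\e^{-2}$. In both variants $\min\{\g_j,r_j\}\le\g$. We may thus apply Theorem~\ref{thm:oracle}, with $\theta=1/2$ in variant (a) and $\theta=1/n\le\lb$ in variant (b).

For $q<\infty$, the inequality $\e k\ge1/\e$ gives
\[
 \int e^{-\e kh/8}\,dP_X\le\int_0^\infty e^{-t}P_X(h<8\e t)\,dt\le C\e^q,
\]
and hence
\begin{equation}\label{eq:Phi}
 \Phi(\e,k)\le C\e^{q+1}.
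\end{equation}
For $q=\infty$ we have $h\ge1/c_{\rm NE}\ge16\e$ almost surely, so $\Phi(\e,k)\le e^{-ck}$. In both cases $\Phi(\e,k)\le C(\g_n^\beta+\omega_q(ck))$.

Next we show that $\sum_j\pi_j\le Cb_n\g^{-\vr}$. By Lemma~\ref{lem:blocks}(iii), the blocks with $r_j>\g$ contribute at most $C\ell_n\g^{-\vr}$. The same lemma gives $\#\{j:r_j>t\}\le Ct^{-\vr}$ for all $t>0$, whence
\begin{equation}\label{eq:sum}
 \sum_je^{-t/r_j}=\int_0^\infty e^{-u}\,\#\{j:r_j>t/u\}\,du\le Ct^{-\vr}.
\end{equation}
All blocks have $n_j\ge k$. In variant (a), \eqref{eq:sum} with $t=\g/(2\sqrt{\ell_n})$ shows that the blocks with $r_j\le\g$ contribute at most $C\ell_n^{1+\vr/2}\g^{-\vr}$. In variant (b), \eqref{eq:sum} with $t=n/\sqrt{\ell_n}\ge c$ shows that the blocks of width $n^2$ contribute at most $C\ell_n$. By Lemma~\ref{lem:blocks}(iv) at most $C\g^{-\vr}$ blocks have width $\g$, and those among them with $r_j\le\g$ have $\pi_j\le\ell_n$. This proves the bound on $\sum_j\pi_j$, and \eqref{eq:lambda} yields $\lb\sum_j\pi_j\le C\g_n^\beta$.

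Finally, Lemma~\ref{lem:deficit} and $m\le n$ give $\sum_{j\notin J}p_j\le8e^{-k/4}+4\tau/n$ with probability at least $1-e^{-\tau}$. The assertion now follows from \eqref{eq:risks}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:fixed}]
Put $k:=c_0n/(4m)$. We may assume $k\ge1$ and $n^2\ge c_1$, since the bound is trivial otherwise. Apply Theorem~\ref{thm:oracle} with $\e=k^{-1/2}$, $\theta=1/n$ and $\g=c_1m^{-1/d}$, and note that $1/(\e n)=\lb$. Every $j\in J$ has $n_j\ge np_j/4\ge k$ and $r_j\le c_1\le\g_j$. Therefore
\[
 \sum_{j\in J}\pi_j\le n\ell_n\exp\bigl(-n/(c_1\sqrt{\ell_n})\bigr)\le C .
\]
By \eqref{eq:Phi} we have $\Phi(\e,k)\le Ck^{-(q+1)/2}$. By Lemma~\ref{lem:deficit} we have $\sum_{j\notin J}p_j\le4e^{-k/2}+4\tau/n$ with probability at least $1-e^{-\tau}$. With \eqref{eq:risks} this proves the bound. The stated $m$ balances its first two terms. For this $m$ the third term is of order $\tau n^{-(\beta+d(q+1))/(2\beta+d(q+1))}$, which for fixed $\tau$ is not of larger order if $\beta q\le d(q+1)$.
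\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
\emph{The distributions.} Let $X=S\cup\{z_0\}$, where $S$ has $N$ points and $\dist(z_0,S)\ge1$. Let $\mu,\e\in(0,1]$ and $\sigma\in\{-1,1\}^S$. Give $z_0$ mass $1-\mu$ and posterior $1$. Give each $z\in S$ mass $\mu/N$ and posterior $(1+\sigma_z\e)/2$.

The NE condition holds if $q<\infty$ and $\mu\le\e^q$, or if $q=\infty$ and $\e\ge1/c_{\rm NE}$. If all $\sigma_z$ are equal, then $\Delta\ge1$ and the MNE condition holds. It holds for every $\sigma$ if the points of $S$ have mutual distances at least $\delta\in(0,1]$ and $\e\mu\le\delta^\beta$. Indeed, $\int_{\{\Delta<t\}}h\,dP_X$ then vanishes for $t\le\delta$, is at most $\e\mu$ for $t\le1$, and is at most $1$ for all $t$.

For (i) and (iv) we take $z_0=(-1,\dots,-1)$, $a:=2^{-d/\vr}\le1/2$, and
\[
 S=S_I:=\Bigl\{(1-a)\sum_{i=0}^{I-1}a^ie_i:\ e_i\in\{0,1\}^d\Bigr\}\subset[0,1]^d .
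\]
This set has $N=2^{dI}=\delta^{-\vr}$ points, where $\delta:=a^I$. If two points first differ in the digit $e_i$, their distance is at least $(1-a)a^i-(a^{i+1}-a^I)\ge\delta$. Points with the same first $i$ digits lie in a cube of side $a^i$. So for $t\le1$ the set $S_I$ is covered by $2^dt^{-\vr}$ cubes of side $t$. Taking $t=2^{-i}$ shows that $X$ meets at most $4^d2^{i\vr}+1\le c_X2^{i\vr}$ dyadic cubes of level $i$.

\emph{The testing bound.} Let $\e<1$, and let the $\sigma_z$ be uniform signs that are either independent or all equal. Fix $z\in S$. Condition on the inputs, on the randomization of the rule and, in the independent case, on the other signs. Let $M_z$ be the number of labels that the prediction at $z$ may use and whose law depends on $\sigma_z$. The laws of the usable labels under $\sigma_z=\pm1$ have Hellinger affinity $(1-\e^2)^{M_z/2}$. Le Cam's inequality $\int\min\{dQ,dQ'\}\ge\frac12(\int\sqrt{dQ\,dQ'})^2$, see \citet[Lemma~2.3]{Ts09}, shows that the prediction differs from $\sigma_z$ with probability at least $\frac14(1-\e^2)^{M_z}$. If all the distributions lie in $\mathcal P$ and $\E M_z\le M$ for all $z$, Jensen's inequality gives
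\begin{equation}\label{eq:lecam}
 R\ge\frac{\e\mu}4(1-\e^2)^M\ge\frac{\e\mu}4\exp\Bigl(-\frac{\e^2M}{1-\e^2}\Bigr).
\end{equation}
In (i)--(iii) we set $\mu:=\e^q$ if $q<\infty$, and $\e:=1/c_{\rm NE}$ if $q=\infty$.

(i) Use $S_I$ with independent signs, where $I$ is minimal with $\delta\le n^{-\kappa}$. Then $\delta\ge an^{-\kappa}$, and we may take $M=n\mu\delta^\vr$. Put $\e:=\delta^{\beta/(q+1)}/2$ if $q<\infty$, and $\mu:=\delta^\beta$ if $q=\infty$. In both cases $c\delta^\beta\le\e\mu\le\delta^\beta$ and $\e^2M\le n\delta^{1/\kappa}\le1$. Now apply \eqref{eq:lecam}.

(ii) Take $S=\{0\}$, $z_0=(-1,\dots,-1)$ and $M=k$. Apply \eqref{eq:lecam} with $\e:=k^{-1/2}/2$ if $q<\infty$, and with $\mu:=1$ if $q=\infty$.

(iii) Choose one point from each cell. One of the two closed half-spaces determined by the sign of the first coordinate contains $N\ge m/2$ of them. Let these points form $S$, and place $z_0$ on the opposite face of $[-1,1]^d$. Use equal signs and $M=2n\mu/m$. Put $\e:=(m/n)^{1/(q+2)}/2$ if $q<\infty$, and $\mu:=m/(2n)$ if $q=\infty$. Then $\e^2M\le1$, and \eqref{eq:lecam} gives the claim.

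(iv) Use $S_I$ with $\e=1$ and $\mu=\delta^\beta=N^{-\beta/\vr}$, where $I$ is minimal with $N\ge8$ and $N^{1+\beta/\vr}\ge8n/k$. By minimality, $\mu\ge c(k/n)^{\beta/(\beta+\vr)}$. Group $S_I$ into $N/2$ pairs of consecutive points in the order, and give the two points of each pair opposite signs. The set $[0,1]^d$ is a dyadic cube that does not contain $z_0$, so the samples in $S_I$ have consecutive ranks. The expected number of separators in $S_I$ is thus at most $1+n\mu/k\le N/4$. A pair that carries no separator lies within one block and contributes $\mu/N$ to the excess risk. Hence $R\ge\mu/4$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:adaptive}]
We may assume that $n$ is so large that $G_n^2$ contains a pair admissible in Theorem~\ref{thm:rate}. Let $f^\circ$ be the corresponding function, and condition on the training data. For a candidate $f$ put $g:=\eins_{\{\sign f\ne f^*\}}$. The difference of the classification losses of $f$ and $f^*$ is $W:=yf^*(x)g(x)$. It satisfies
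\[
 \E W=\Ec(f),\qquad \e_n\E W^2\le\Ec(f)+\e_nP_X(h<\e_n).
\]
Apply \eqref{eq:bern} below to $\pm W$ with $v=\e_n/2$ and $t=\tau+2\log|G_n|$. With probability at least $1-2e^{-\tau}$, the validation mean of $W$ then differs from $\Ec(f)$ by at most
\[
 \tfrac12\Ec(f)+\tfrac12\e_nP_X(h<\e_n)+2t\lb_n
\]
for all candidates $f$. The selected function therefore has excess classification risk at most
\[
 3\Ec(f^\circ)+2\e_nP_X(h<\e_n)+8t\lb_n .
\]
Theorem~\ref{thm:rate} bounds the first term. The second is at most $C\e_n^{q+1}$ for $q<\infty$ and vanishes for $q=\infty$. For the third, \eqref{eq:lambda} gives $\lb_n\log|G_n|\le C\g_n^\beta$.
\end{proof}

\section{Auxiliary results}\label{sec:aux}

We use two known facts. First, $H_1$ consists of the continuous $f\in L_2(\R^d)$ with $\int|\mathcal Ff|^2/\mathcal F\varphi<\infty$, where $\mathcal F$ is the Fourier transform, and this integral is a constant multiple of $\|f\|_{H_1}^2$ \citep[Theorem~10.12]{We05}. For both types of kernel it follows that
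\begin{equation}\label{eq:sob}
 \|f\|_{W^{d+1,2}(\R^d)}\le C\|f\|_{H_1}.
\end{equation}
Second, for every $u>0$ the unit ball of the Sobolev space $W^{d+1,2}([0,1]^d)$ can be covered by $\exp(Cu^{-p})$ balls of radius $u$ in the supremum norm, where $p:=d/(d+1)$ \citep{BS67}. The map $f\mapsto f(\g\,\cdot)$ is an isometry from $H_\g$ onto $H_1$, so we may rescale to $\g=1$ in the next two proofs.

We also need a form of Bernstein's inequality. Let $W_1,\dots,W_s$ be independent copies of $W$, and let $v>0$ satisfy $v|W|\le1$. Since $e^z\le1+z+z^2$ for $|z|\le1$, Markov's inequality gives
\begin{equation}\label{eq:bern}
 \Pr\Bigl(\sum_{i\le s}(\E W-W_i)>vs\,\E W^2+t/v\Bigr)\le e^{-t},\qquad t\ge0 .
\end{equation}

The next lemma is proved by chaining with brackets. As in the offset processes of \citet{ZH18}, the fluctuations are absorbed by a fraction of the excess risk.

\begin{lemma}\label{lem:cell}
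Let $A\subset X$, and let $(x_i,y_i)_{i\le s}$ be i.i.d.\ from a distribution $Q$ on $A\times Y$ with posterior $\eta$. Let $\e\in(0,1]$, and let $\hat f$ minimize $\|f\|^2+\e\sum_{i\le s}L(y_i,f(x_i))$ over $H_\g$. Then for every $f_0\in H_\g$ with $|f_0|\le1$ and every $t\ge0$, with probability at least $1-e^{-t}$,
\[
 \|\hat f\|^2+\e s\,\EE_0^Q(\hat f)\le C\Bigl(\|f_0\|^2+\e s\,\EE_0^Q(f_0)+\NN(A,\g)+\e^2s\,Q(h<\e)+t\Bigr).
\]
\end{lemma}

\begin{proof}
Rescale to $\g=1$. Put $N:=\NN(A,1)$, $w:=\e^2sQ(h<\e)$, $\zeta:=yf^*(x)$ and $g_f:=1-f^*[f]\in[0,2]$. Then $L(y,[f(x)])-L(y,f^*(x))=\zeta g_f(x)$, and this variable has mean $\int hg_f\,dQ=\EE_0^Q(f)$. Splitting according to whether $h\ge\e$ gives
\begin{equation}\label{eq:offset}
 \e^2s\int g_f\,dQ\le\e s\,\EE_0^Q(f)+2w .
\end{equation}

\emph{Covering numbers.} Cover $A$ by at most $2^dN$ distinct closed unit lattice cubes $B$, and define
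\[
 S(f):=\sum_Bb_B(f),\qquad b_B(f):=1+\lfloor\|f\|_{W^{d+1,2}(B)}\rfloor .
\]
By the Cauchy--Schwarz inequality and \eqref{eq:sob},
\begin{equation}\label{eq:S}
 S(f)\le C(N+\sqrt N\,\|f\|).
\end{equation}
Fix an integer $S\ge1$. There are at most $2^S$ vectors $(b_B)$ of positive integers with sum $S$. For each of them, covering on every cube separately requires at most $\exp(C\sum_B(b_B/u)^p)\le\exp(CSu^{-p})$ balls of radius $u$. So for $u\le1$ the class $\{f:S(f)=S\}$ has a $u$-cover in the supremum norm on $A$ with at most $\exp(CSu^{-p})$ elements.

\emph{Chaining.} Let $u_l:=2^{1-l}$ for $l\ge0$. For $f$ in this class and $l\ge1$, take an element $f'$ of the $(u_l/2)$-cover within distance $u_l/2$ of $f$, and set $g^{(l)}:=(g_{f'}-u_l/2)_+$. With $g^{(0)}:=0$ we have
\[
 0\le g^{(l)}\le g_f\le g^{(l)}+u_l\quad\text{on }A,\qquad l\ge0 .
\]
Thus $g_f=\sum_{l\ge1}\delta_l$ uniformly, where $\delta_l:=g^{(l)}-g^{(l-1)}$. Moreover $|\delta_l|\le\min\{u_{l-1},g_f\}$, so that $\delta_l^2\le u_{l-1}g_f$. As $f$ varies in the class, $\delta_l$ runs through at most $\exp(C_1Su_l^{-p})$ functions. Apply \eqref{eq:bern} to each $W=\zeta\delta_l(x)$, with $v$ and $t$ replaced by
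\[
 v_l:=\frac{\e}{2l(l+1)u_{l-1}},\qquad t_l:=C_1Su_l^{-p}+l+S+t .
\]
The total failure probability, summed over all $l,S\ge1$, is at most $e^{-t}/(e-1)^2\le e^{-t}/2$. We have $\sum_lv_lu_{l-1}=\e/2$. Since $p<1$, we also have $\e\sum_lt_l/v_l\le C(S+t)$. Summing over $l$, we obtain simultaneously for all $f\in H_1$
\begin{equation}\label{eq:chain}
 \e s\,\EE_0^Q(f)-\e\sum_i\zeta_ig_f(x_i)\le\frac{\e^2s}2\int g_f\,dQ+C(S(f)+t).
\end{equation}

\emph{Comparison with $f_0$.} Apply \eqref{eq:bern} to $W=-\zeta g_{f_0}(x)$ with $v=\e/2$, and use $g_{f_0}^2\le2g_{f_0}$ and \eqref{eq:offset}. With probability at least $1-e^{-t-1}$,
\[
 \e\sum_i\zeta_ig_{f_0}(x_i)\le2\e s\,\EE_0^Q(f_0)+2w+2(t+1).
\]
Clipping does not increase the hinge loss, and $[f_0]=f_0$. The definition of $\hat f$ therefore gives
\[
 \|\hat f\|^2+\e\sum_i\zeta_ig_{\hat f}(x_i)\le\|f_0\|^2+\e\sum_i\zeta_ig_{f_0}(x_i).
\]
Combining the last two displays with \eqref{eq:offset}, \eqref{eq:S} and \eqref{eq:chain}, we arrive at
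\[
 \|\hat f\|^2+\tfrac12\e s\,\EE_0^Q(\hat f)\le\|f_0\|^2+2\e s\,\EE_0^Q(f_0)+3w+C\bigl(N+\sqrt N\,\|\hat f\|+t\bigr).
\]
The assertion follows from $C\sqrt N\|\hat f\|\le\frac12\|\hat f\|^2+\frac12C^2N$.
\end{proof}

The following lemma is a local version of the convolution argument of \citet{SS07}.

\begin{lemma}\label{lem:approx}
For every non-empty $A\subset X$ and $\g>0$ there is an $f_0\in H_\g$ with $|f_0|\le1$ and $\|f_0\|^2\le C\ell_n\NN(A,\g)$ such that
\[
 1-f^*(x)f_0(x)\le C\bigl(n^{-1}+e^{-\Delta(x)^2/(4\g^2)}\bigr)\qquad\text{for all }x\in A\text{ with }h(x)>0 .
\]
If $A$ is pure, the exponential term can be omitted.
\end{lemma}

\begin{proof}
Rescale to $\g=1$. In the Gaussian case let $\psi$ be the probability density proportional to $e^{-2\|z\|^2}$. In the Mat\'ern case let $\psi$ be a smooth probability density supported in the open unit ball. Put $R:=\ell_n^{1/d}\ge1$. In both cases
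\[
 |\mathcal F\psi|^2\le C\mathcal F\varphi,\qquad \int_{\|z\|\ge u}\psi\le Ce^{-u^2}\quad(u\ge0),\qquad \int_{\|z\|\ge R}\psi\le C/n .
\]
Let $U$ be the open $R$-neighbourhood of $A$, and let $g:=0$ outside $U$. For $z\in U$ let $g(z):=1$ if $\dist(z,A\cap X_1)<\dist(z,A\cap X_{-1})$, and $g(z):=-1$ otherwise. Define $f_0:=\psi*g$. Then $|f_0|\le1$, and Plancherel's theorem gives
\[
 \|f_0\|^2\le C\|g\|_{L_2}^2=C\operatorname{vol}(U)\le CR^d\NN(A,1).
\]
Let $x\in A$ with $h(x)>0$. By the triangle inequality, $g(z)=f^*(x)$ whenever $\|z-x\|<u:=\min\{R,\Delta(x)/2\}$. If $A$ is pure, this holds with $u:=R$. Hence $1-f^*(x)f_0(x)\le2\int_{\|z\|\ge u}\psi$, which proves the claim.
\end{proof}

\begin{lemma}\label{lem:blocks}
Let $X$ have dimension at most $\vr$. Sorted blocks of any size have the following properties.
\begin{enumerate}
\item[(i)] Given the separators, the $D_j$ are independent i.i.d.\ samples from the $Q_j$. Thus (A) holds.
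\item[(ii)] The vector $(p_1,\dots,p_m)$ has the Dirichlet distribution with parameters $(n_1+1,\dots,n_m+1)$.
\item[(iii)] For all $t>0$ we have $\sum_{j:\,r_j>t}\NN(A_j,t)\le Ct^{-\vr}$.
\item[(iv)] For $t\in(0,1]$, all but at most $Ct^{-\vr}$ blocks are bounded by two separators that lie in a common dyadic cube of diameter at most $t$.
\end{enumerate}
\end{lemma}

\begin{proof}
Parts (i) and (ii) are the classical properties of statistically equivalent blocks. For (i), note that marked points are almost surely distinct. Fix the indices and the marked inputs of the separators, and the index sets of the $D_j$. The remaining condition is that every other sample lies in its prescribed block. This is a product event, so the conditional law is the stated product.

For (ii), the order on $X$ is induced by an injective Borel map $\chi$ into $[0,1]$, obtained by reading the successive child numbers as digits in base $2^d+1$. Let $F$ be the distribution function of $\chi(x)$. The probability that an independent marked point precedes $(x,u)$ is
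\[
 F(\chi(x)-)+u\bigl(F(\chi(x))-F(\chi(x)-)\bigr).
\]
This quantity is monotone in the order, and it is uniform on $[0,1]$ when $(x,u)$ is a random marked point. So the $p_j$ are the gaps between $0$, the uniform order statistics of ranks $j(k+1)$ with $j<m$, and $1$. This gives (ii).

For (iii) and (iv) we may assume $t<2\sqrt d$. Let $i$ be the first level whose cubes have diameter at most $t$. Then $2^i\le4\sqrt d/t$, so $X$ meets $M\le Ct^{-\vr}$ cubes of level $i$. These cubes and the blocks form two partitions of the ordered set $X\times[0,1]$ into intervals. Let $\nu_j$ be the number of cubes met by the $j$-th block. For each of the $M-1$ pairs of consecutive cubes, at most one block meets both. Hence $\sum_j(\nu_j-1)_+\le M-1$. If $r_j>t$, then $\nu_j\ge2$, and so $\NN(A_j,t)\le\nu_j\le2(\nu_j-1)$. This proves (iii). Likewise, at most $M-1$ pairs of consecutive separators lie in different cubes of level $i$. Adding the first and the last block proves (iv).
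\end{proof}

\begin{lemma}\label{lem:deficit}
Let $w_j:=e^{-np_j/8}$ for a fixed partition, and $w_j:=2e^{-k/4}$ for sorted blocks of size $k$. Then, with probability at least $1-e^{-\tau}$,
\[
 \sum_{j\notin J}p_j\le\frac4n\Bigl(\tau+\sum_{j:\,p_j>0}w_j\Bigr).
\]
\end{lemma}

\begin{proof}
Discard the cells with $p_j=0$; for sorted blocks there are almost surely none. For an index set $I$ write $p_I:=\sum_{j\in I}p_j$ and $n_I:=\sum_{j\in I}n_j$. We claim that every fixed $I$ satisfies
\[
 \E e^{np_I/2-n_I}\le\prod_{j\in I}w_j .
\]
For a fixed partition $n_I$ is binomial, and $\E e^{-n_I}\le e^{-(1-1/e)np_I}\le e^{-5np_I/8}$. For sorted blocks $n_I$ is deterministic. With $a:=n_I+|I|$, Lemma~\ref{lem:blocks}(ii) gives $\E p_I^l\le a(a+1)\cdots(a+l-1)/n^l$ for all $l\ge0$. The binomial series then yields $\E e^{np_I/2}\le2^a$, and the claim follows from $2(2/e)^{n_j}\le2e^{-k/4}$.

Summing over $I$, we obtain $\E\max_Ie^{np_I/2-n_I}\le\prod_j(1+w_j)\le\exp(\sum_jw_j)$. So with probability at least $1-e^{-\tau}$, every $I$ satisfies $np_I/2-n_I\le\tau+\sum_jw_j$. For the complement $I$ of $J$ we have $n_I\le np_I/4$, which proves the assertion.
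\end{proof}

\end{document}
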